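# Differentially Private Average Consensus with Optimal Accuracy-Privacy Trade-off over Fixed and Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns average consensus with differential privacy of unbounded real data. Existing correlated-noise algorithms come arbitrarily close to the accuracy of centralized averaging on a fixed network of known size $n$. We first remove the remaining slack: by masking the data on a two-dimensional torus, the usual consensus iteration attains the optimal centralized mean-square error exactly, at every privacy level. We then determine the trade-off on directed time-varying networks. If $n$ or a bound on the connectivity period is known, the centralized error is again attained. If only a bound $n\le N$ is known, the least worst-case ratio to the error of the centralized Gaussian mechanism, under the same privacy guarantees, is $(1+o(1))\pi^{-2}\ln^2N$. If nothing is known, an error $\mathcal O(f(n)/n^2)$ with $f$ nondecreasing is achievable under $(\epsilon,\delta)$-differential privacy, $\delta>0$, if and only if $\sum_n \ln n/(nf(n))<\infty$. The lower bounds hold for arbitrary nonlinear and interactive algorithms.

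## 1 Introduction

Sensor networks, vehicle teams and power grids rely on average consensus to combine data held by separate agents. Much of its appeal is that it needs so little global information. Consensus can be reached over directed links that appear and disappear, by agents who know neither how many they are nor how long the network may stay disconnected [1]. The exchanged states, however, can disclose the local data.

One remedy is to encrypt the iteration [2]. Another is to hide the data behind masks that cancel modulo a fixed number [3, 4, 5], which requires a known bound on the data. Neither limits what the average itself reveals to an adversary with side information.

Differential privacy [6] provides such a limit. Perturbing each initial state independently gives a mean-square error of order $1/n$ [7], whereas a center holding all data achieves order $1/n^2$. Correlated noise narrows this gap. Wang, Liu, Guo, Qiao and Wu [8] use a Paillier-based shuffling step to come within a factor $(1+g)^2$ of the centralized Gaussian mechanism, for any $g>0$. Given one secure agent, they come within $h^2$ of the centralized Laplace mechanism, for any $h>1$. Related Gaussian schemes tolerate colluding agents [9, 10]. For pure differential privacy, Pathegama, Avasarala, Cadambe and Ziani [11] recently approached the optimal centralized cost, that of the staircase mechanism [12], up to an arbitrarily small error. These designs all retain some slack, and all are calibrated to a known number of participants. Directed and time-varying graphs are left open in [8].

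On a time-varying graph of unknown size a new difficulty appears. A temporarily isolated group cannot tell that it is not the whole network. It must therefore compute its own average, and do so again after every merger, each time at some cost in privacy. If agents join one by one, this is continual counting [13, 14], whose best Gaussian error grows as $\pi^{-2}\ln^2N$ [15, 16]. Tree-based aggregation with an aggregator and a trusted setup also accommodates joining users [17], and heavy-path decompositions give polylogarithmic errors on a hierarchy known in advance [18]. In consensus, groups of any sizes merge in an order that nobody knows beforehand.

Our contribution has two parts.

1. We strengthen the trade-off theorems of [8] to $g=0$ and $h=1$, with no secure agent. With one agent drawing the noise, we attain the optimum over all centralized mechanisms for every $(\epsilon,\delta)$, which removes the slack in the mean-square error of [11] (Theorem 3).
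2. We extend this exact trade-off to directed time-varying graphs, and determine the price of not knowing the network size (Theorem 7). Given a bound $N$, arbitrary mergers cost no more than continual counting, including the leading constant. Without a bound they cost strictly more: a factor $\ln^2n\,(\ln\ln n)^{1+c}$ is achievable for every $c>0$, while $\ln^2n\,\ln\ln n$ is not.

The second part is the main technical contribution. Its upper bound builds on the square-root factorization of [15, 16]. Its lower bound starts from the reductions to data-independent noise and to matrix factorization in [19, 20].

Section 2 formulates the problem and Section 3 presents the masking mechanism. Sections 4 and 5 treat fixed and time-varying networks. Section 6 evaluates the bounds, Section 7 concludes, and the appendices contain the remaining proofs.

**Notation.** We write $\mathbf e_i$ for the $i$-th basis vector and $\Phi$ for the standard normal distribution function, and set $\kappa_\epsilon(s)=\Phi(\frac s2-\frac\epsilon s)-e^\epsilon\Phi(-\frac s2-\frac\epsilon s)$. Points of the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ are represented in $[0,1)^2$.

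## 2 Problem Statement

### 2.1 Preliminaries

Each agent $i$ in a set $\mathrm V$ of size $n$ holds a datum $d_i\in\mathbb R$ and maintains an estimate $x_i(t)$ of $d^*=\sum_id_i/n$. Agents have distinct, ordered identifiers and independent sources of randomness. An algorithm is any local rule acting on the agent's identifier, datum, randomness and communication history, together with public parameters. We consider two kinds of networks.

**Assumption 1.** The graph $\mathrm G$ is fixed, undirected and connected. Its weights satisfy $w_{ij}=w_{ji}>0$ on edges, $w_{ij}=0$ elsewhere, and $\sum_jw_{ij}<1$.

In this case the standard iteration is
$$z_i(t+1)=z_i(t)+\sum_jw_{ij}\big(z_j(t)-z_i(t)\big).\tag{1}$$
Its matrix $\mathbf W$ is doubly stochastic, and $\beta:=\|\mathbf W-\mathbf 1\mathbf 1^\top/n\|<1$.

**Assumption 2.** The directed graphs $\mathrm G(0),\mathrm G(1),\dots$ do not depend on the data or the randomness. For some $T$, the union of any $T$ consecutive graphs is strongly connected.

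An eavesdropper observes all unencrypted messages and all estimates $x_i(t)$. As in [8], arithmetic is over the reals, and a ciphertext is treated as revealing nothing without the private key. The eavesdropper may also be joined by a coalition $\mathrm C$ of agents who follow the algorithm but share everything they know. Unless stated otherwise, $\mathrm C=\emptyset$. Let $\mathscr M(\mathbf d)$ be the adversary's view.

**Definition.** An algorithm preserves $(\epsilon,\delta)$-differential privacy under $\mu$-adjacency if
$$\mathbb P(\mathscr M(\mathbf d)\in\mathcal A)\le e^\epsilon\,\mathbb P(\mathscr M(\mathbf d+\tau\mathbf e_i)\in\mathcal A)+\delta$$
for all $\mathbf d$, all $i\notin\mathrm C$, all $|\tau|\le\mu$ and all measurable $\mathcal A$. It is *$\sigma$-private* if this holds for all $\epsilon\ge0$ and $\mu>0$ with $\delta=\kappa_\epsilon(\mu/\sigma)$.

By [21, Theorem 8], a standard Gaussian vector and its translate by a vector of norm $s$ satisfy the $(\epsilon,\delta)$ inequality exactly when $\delta\ge\kappa_\epsilon(s)$, and $\kappa_\epsilon$ is increasing. Thus $\sigma$-privacy consists of the guarantees of a center that adds $\mathcal N(0,\sigma^2)$ to the sum. The Gaussian algorithm of [8] has this property. A given triple $(\epsilon,\delta,\mu)$ with $\delta>0$ is met by taking $\sigma=\mu/\kappa_\epsilon^{-1}(\delta)$.

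Below, *private* refers to a fixed requirement. This is either $\sigma$-privacy or a single triple with $\delta<1$ and $(\epsilon,\delta)\ne(0,0)$.

### 2.2 Problem Definition

We measure accuracy by
$$\mathcal E(n)=n^2\sup\ \limsup_{t\to\infty}\mathbb E|x_i(t)-d^*|^2,$$
where the supremum is over the data, the agents, and the networks of size $n$ under consideration. Call a real random variable $X$ *admissible* if the scalar mechanism $y\mapsto y+X$ is private. Let $v^*$ be the infimum of $\mathbb EX^2$ over admissible $X$. The following benchmark is proved by standard arguments in Appendix A.

**Proposition 1 (Centralized trade-off).** The infimum $v^*$ is positive and is attained by a zero-mean variable. Under $\sigma$-privacy, $v^*=\sigma^2$. On any network, every private algorithm, centralized or not, has $\mathcal E(n)\ge v^*$.

For $\delta=0$ the staircase noise is optimal [12], and
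$$v^*=\mu^2\,\frac{2^{-2/3}\omega^{2/3}(1+\omega)^{2/3}+\omega}{(1-\omega)^2},\qquad\omega=e^{-\epsilon}.\tag{2}$$
In this notation, Theorems 3 and 6 of [8] give $\mathcal E(n)=(1+g)^2\sigma^2$ and $\mathcal E(n)=2h^2\mu^2/\epsilon^2$, under Assumption 1 and with $n$ known. Independent Gaussian perturbation needs no knowledge of $n$, but gives $\mathcal E(n)=n\sigma^2$.

**Problem Statement.** Determine the least achievable $\mathcal E(n)$ under Assumptions 1 and 2, according to what the agents know about the network.

## 3 Distributed Masking Mechanism

We use the uniform modular masks of [3, 5]. A single modulus cannot represent an unbounded number, so we first apply the injective homomorphism
$$\iota:\mathbb R\to\mathbb T^2,\qquad\iota(y)=(y,\sqrt2\,y)\bmod\mathbb Z^2 .$$

**Algorithm 1: Toroidal Masking**

*Input:* a graph on a set $S$ of agents, and numbers $y_i$, $i\in S$.

1. For each edge $\{i,j\}$ with $i<j$, agent $i$ draws an independent uniform $R_{ij}\in\mathbb T^2$ and sends it to $j$ encrypted. Set $R_{ji}=-R_{ij}$.
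2. Each agent $i$ outputs $z_i=\iota(y_i)+\sum_jR_{ij}\bmod\mathbb Z^2$.

The masks cancel, so $\sum_iz_i\equiv\iota(\sum_iy_i)$.

**Lemma 1.** Suppose $H=S\setminus\mathrm C$ induces a connected subgraph. Then the joint law of all outputs and of the masks known to $\mathrm C$ depends on $(y_i)_{i\in H}$ only through $\sum_{i\in H}y_i$.

*Proof.* Condition on the masks of the edges meeting $\mathrm C$. The map from the other masks to $(\sum_{j\in H}R_{ij})_{i\in H}$ is a continuous homomorphism into the zero-sum subgroup of $(\mathbb T^2)^H$. Solving along a spanning tree shows that it is onto, so it maps the uniform law to the uniform law. Hence $(z_i)_{i\in H}$ is uniform on a coset determined by $\iota(\sum_{i\in H}y_i)$ and the conditioned masks. ∎

At a finite time, consensus yields the sum of the outputs only approximately, and $\iota^{-1}$ is discontinuous. We therefore need a decoder that tolerates errors, in the spirit of robust remaindering [22]. Let $(P,Q)$ be one of the infinitely many positive integer solutions $(3,2),(17,12),(99,70),\dots$ of $P^2-2Q^2=1$. Each such $Q$ is even.

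Given $(a_1,a_2)\in\mathbb R^2$, let $u$ be the fractional part of $a_1$, and let $r$ be a nearest integer to $Q(a_2-\sqrt2u)$. Let $k\in[-Q/2,Q/2)$ be the integer congruent to $Pr$ modulo $Q$. Define $\mathrm D_Q(a_1,a_2)=u+k$. Note that $|\mathrm D_Q|\le Q/2$ always.

**Lemma 2.** If $(a_1,a_2)\equiv\iota(y)+(e_1,e_2)$ with $|e_1|,|e_2|\le1/(8Q)$ and $|y|\le Q/2-1$, then $\mathrm D_Q(a_1,a_2)=y+e_1$.

*Proof.* We have $y+e_1=u+k_0$ for an integer $k_0\in[-Q/2,Q/2)$. Modulo $Q$,
$$Q(a_2-\sqrt2u)\equiv Pk_0+k_0(\sqrt2Q-P)+Q(e_2-\sqrt2e_1).$$
Since $|\sqrt2Q-P|<1/(2\sqrt2Q)$, the last two terms total at most $\frac1{4\sqrt2}+\frac{1+\sqrt2}8<\frac12$ in absolute value. Thus $r\equiv Pk_0$, and $P^2\equiv1$ gives $k=k_0$. ∎

From now on, $Q_t$ is the largest such $Q$ not exceeding $2e^{\sqrt t}$. This choice uses no information about the network.

## 4 Average Consensus over Fixed Networks: Exact Centralized Accuracy

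### 4.1 Algorithm

Let Assumption 1 hold and let $n$ be known. As in [8], encryption is used only once, between neighbors, and the iteration is public.

**Algorithm 2: Masked Average Consensus**

1. Each agent $i$ draws an independent noise $\gamma_i$ with zero mean and finite variance.
2. The agents run Algorithm 1 on $\mathrm G$ with $y_i=d_i+\gamma_i$, and take the outputs as $z_i(0)\in[0,1)^2$.
3. They run (1) in $\mathbb R^2$ and set $x_i(t)=\mathrm D_{Q_t}(nz_i(t))/n$.

The states $z_i(t)$ stay in the unit square, whatever the data and the privacy level.

### 4.2 Privacy and Accuracy Analysis

The next three theorems are proved in Appendix B.

**Theorem 1 (Differential Privacy).** If $\mathrm G$ remains connected after deleting $\mathrm C$, and $\sum_{i\notin\mathrm C}\gamma_i$ is admissible, then Algorithm 2 is private against the eavesdropper joined by $\mathrm C$.

**Theorem 2 (Convergence).** Let $Y=\sum_i(d_i+\gamma_i)$. Whenever $4n^{3/2}\beta^tQ_t\le1$, and hence for all large $t$,
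$$\Big|x_i(t)-\frac Yn\Big|\le\frac{\sqrt n}2\beta^t+\frac{2|Y|+1}n\,\mathbf 1\{|Y|>Q_t/2-1\}.\tag{3}$$
Thus $x_i(t)\to Y/n$ almost surely at rate $\mathcal O(\beta^t)$, and also in mean square.

**Theorem 3 (Trade-off).** Algorithm 2 achieves each of the following.

- (i) With i.i.d. $\gamma_i\sim\mathcal N(0,\sigma^2/n)$, it is $\sigma$-private and $\mathcal E(n)=\sigma^2$.
- (ii) Let each $\gamma_i$ be the difference of two independent gamma variables of shape $1/n$ and scale $\mu/\epsilon$. Then it is $\epsilon$-differentially private and $\mathcal E(n)=2\mu^2/\epsilon^2$.
- (iii) For any privacy requirement, let one agent draw the optimal noise of Proposition 1 and let the others add none. Then it is private and $\mathcal E(n)=v^*$, which is the least possible value.

The splitting of Laplace noise in (ii) is known [23]. If $\mathrm G$ is $(q+1)$-connected, using $n-q$ in place of $n$ in the noises of (i) and (ii) protects against any $q$ agents, by Theorem 1. The error then grows by the usual factor $n/(n-q)$.

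**Remark 1.** For $n\ge2$, no private initialization $\mathbf d+\boldsymbol\xi$ with data-independent, square-integrable $\boldsymbol\xi$ has an average that attains (iii). Indeed, put $s=\mathbf 1^\top\boldsymbol\xi$. Changing a datum other than $d_j$ shows that $s-c\xi_j$ is admissible for every $c$. If $\mathbb Es^2=v^*$, then $\mathbb E[s\xi_j]=0$ for all $j$, and summing over $j$ gives $v^*=0$, a contradiction.

## 5 Average Consensus over Directed Time-Varying Networks

### 5.1 Algorithm

Let Assumption 2 hold, with $n$ and $T$ unknown. To *announce* a message means to send it with the rule that every recipient relays it in all later rounds. Every announcement eventually reaches every agent. In particular, any two agents can exchange public keys and then an encrypted mask.

The agents form *clusters* by pairwise mergers, starting from singletons, and each cluster publishes a noisy sum. The design problem is to correlate the noises of different clusters without knowing the future mergers.

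Fix a coalition bound $q\ge0$, an integer $K\ge\max\{1,q\}$ and $\vartheta\in(0,1)$. Fix also a nonincreasing probability density $\rho$ on $[0,\infty)$, with $\rho(1+\ln n)>0$ for every size $n$ that can occur. This density spreads the privacy budget over the logarithm of the cluster size. Put
$$\lambda=1+\frac{\max\{0,\,8-\ln K\}}{\ln(K+1)},\qquad c_k=4^{-k}\binom{2k}k .$$

The *stage* of a cluster $S$ is $\lfloor K\log_2|S|\rfloor$. Each cluster also has a *base*. A singleton is its own base. A merged cluster inherits the base of its larger part if it has the same stage as that part, and is its own base otherwise.

For a base $B$, define $k_B=\max\{1,|B|-q\}$, $\rho_B=\rho(1+\ln|B|)$ and
$$a_B^2=\frac{K\sigma^2}{\vartheta\rho_B\ln2},\qquad s_B^2=\frac{\lambda\sigma^2}{\pi(1-\vartheta)\rho_B}.\tag{4}$$
Each $i\in B$ draws, once, independent variables $\eta_{i,B,j}\sim\mathcal N(0,1/k_B)$ for $0\le j\le|B|/K$. For a cluster $S$ with base $B$ and *position* $p=|S|-|B|$, set
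$$\gamma_i^S=a_B\,\eta_{i,B,0}+s_B\sum_{j=1}^pc_{p-j}\,\eta_{i,B,j}\quad(i\in B),\qquad\gamma_i^S=0\quad(i\in S\setminus B).\tag{5}$$
This is well defined, because $S$ and $B$ have the same stage and so
$$p<(2^{1/K}-1)|B|\le|B|/K.\tag{6}$$

**Algorithm 3: Masked Average Consensus with Mergers**

1. Each agent $i$ announces its identifier and public key, and becomes the coordinator of $\{i\}$.
2. When the coordinator $i$ of a cluster $S$ learns of an identifier $j<i$, it retires and announces a single request $(S,j)$.
3. When an active coordinator of $S$ holds a request $(S',j)$ with $j\in S$ and $S'\not\subseteq S$, it replaces $S$ by $S\cup S'$. It announces the new cluster together with its merger history. Requests also carry this history.
4. The members of each cluster $S$ run Algorithm 1 on the complete graph on $S$, with fresh masks and $y_i=d_i+\gamma_i^S$. They announce the outputs $z_i^S$.
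5. Agent $i$ sets $x_i(t)=\mathrm D_{Q_t}(\sum_{j\in S}z_j^S)/|S|$, where $S$ is the largest cluster containing $i$ all of whose outputs it has received.

The position in (5) counts agents rather than mergers. An absorbed group of size $w$ therefore occupies $w$ positions, and its effect can be spread over all of them. On entering a cluster of size $n'$, its members pay a privacy cost proportional to $\ln(n'/w)$ instead of $\ln n'$. These costs telescope along any history of mergers.

### 5.2 Privacy and Accuracy Analysis

Theorems 4 and 5 are proved in Appendix C, and Theorems 6 and 7 in Appendices D and E.

**Theorem 4 (Differential Privacy).** For every graph sequence, Algorithm 3 is $\sigma$-private against the eavesdropper joined by any coalition of at most $q$ agents. The coalition may disconnect the network.

**Theorem 5 (Convergence).** Under Assumption 2, all estimates reach a common unbiased estimate of $d^*$ in an almost surely finite time, and converge to it in mean square. Moreover,
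$$\mathcal E(n)\le\Big(1+\frac{2q(q+1)}n\Big)\frac{\sigma^2}{\rho(1+\ln n)}\left[\frac K{\vartheta\ln2}+\frac{\lambda(\ln n+5)}{\pi^2(1-\vartheta)}\right].\tag{7}$$

The converse shows that the privacy costs of different size ranges add up for every algorithm.

**Theorem 6 (Lower Bound).** Let $1=n_0<n_1<\dots<n_L$, with each $n_{l-1}$ dividing $n_l$, and let $f$ be positive and nondecreasing. Suppose one algorithm is private and satisfies $\mathcal E(n)\le f(n)$ on all networks obeying Assumption 2 with $n\le n_L$. Then
$$\sum_{l=1}^L\frac{\ln^2(n_l/n_{l-1})}{f(n_l)}\le\frac{\pi^2}{v^*}.\tag{8}$$

Together these give our main result.

**Theorem 7 (Trade-off).** Let Assumption 2 hold.

- (i) If the agents know $n$, or an upper bound on $T$, then the least achievable $\mathcal E(n)$ is exactly $v^*$, for every privacy requirement.
- (ii) If they know only that $n\le N$, then the infimum over all $\sigma$-private algorithms satisfies
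$$\frac{\ln^2N}{\pi^2}\ \le\ \inf\ \max_{n\le N}\frac{\mathcal E(n)}{\sigma^2}\ \le\ \frac{\ln^2N}{\pi^2}+\mathcal O(\ln^{3/2}N).$$
- (iii) Suppose they know nothing about $n$ or $T$. Require either $\sigma$-privacy or $(\epsilon,\delta)$-differential privacy with $\delta\in(0,1)$. For positive nondecreasing $f$, a private algorithm with $\mathcal E(n)=\mathcal O(f(n))$ exists if and only if
$$\sum_{n\ge2}\frac{\ln n}{n\,f(n)}<\infty.\tag{9}$$

The upper bounds in (ii) and (iii) hold against coalitions of any fixed size. The lower bounds need only the eavesdropper.

For a single triple with $\delta>0$, the upper bound in (ii) applies with $\sigma=\mu/\kappa_\epsilon^{-1}(\delta)$, and Theorem 6 gives $\max_{n\le N}\mathcal E(n)\ge v^*\pi^{-2}\ln^2N$. In that case the order is determined, but the constant is not.

**Remark 2.** A guess $\hat n$ of the size can be used safely. Give each cluster of size $\hat n$ its own independent noise $\mathcal N(0,(1+g)^2\sigma^2)$, and multiply the variances in (4) by $(1-(1+g)^{-2})^{-1}$. An agent lies in at most one cluster of size $\hat n$, so the squared shifts in Appendix C still total at most $\tau^2/\sigma^2$. With $q=0$, the bound $(1+g)^2\sigma^2$ of [8] then holds if $n=\hat n$. Otherwise (7) holds up to the same constant multiplier.

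There is also a Laplace version, proved in Appendix C.

**Proposition 2 (Laplace mechanism).** With a different choice of noises, Algorithm 3 is $\epsilon$-differentially private against $q$ agents. For fixed $K$ and $q$ it satisfies
$$\mathcal E(n)=\mathcal O\Big(\frac{\mu^2(1+\ln n)}{\epsilon^2\rho(1+\ln n)^2}\Big).$$

For $n\le N$ and $\rho$ uniform on $[0,1+\ln N]$, this is $\mathcal O(\mu^2\epsilon^{-2}\ln^3N)$. At fixed $\epsilon$ it exceeds the lower bound by a factor of order $\ln N$, and we do not close this gap.

**Remark 3.** Algorithm 3 relays announcements, so its messages have size polynomial in $n$, whereas Algorithm 2 sends two real numbers per link and round. Theorem 6 places no limit on communication or computation.

## 6 Case Studies

The values below are computed from the formulas, not simulated.

Consider the ten-agent cycle of [8] with $\epsilon=10$, $\delta=0$ and $\mu=5$. For $h=1.1$, the Laplace algorithm of [8] has limiting mean-square error $6.05\times10^{-3}$, and its privacy theorem asks for shuffling noise of scale about $1.5\times10^{15}$. Algorithm 2 has error $5\times10^{-3}$ with no distinguished agent. With one agent drawing staircase noise, (2) gives $2.1\times10^{-4}$. In both cases the iterated states lie in the unit square.

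Now consider a time-varying network of unknown size $n\le10^6$. Independent perturbation has worst-case ratio $\mathcal E(n)/\sigma^2=10^6$. Take $q=0$, $K=3$, $\vartheta=0.4$ and $\rho$ uniform on $[0,1+\ln10^6]$. Then (7) bounds the ratio by $450$, while Theorem 6 shows that no algorithm has worst-case ratio below $19$. The two bounds meet only asymptotically, and we have not optimized the lower-order terms.

## 7 Conclusion

The optimal centralized trade-off can be attained exactly by average consensus on fixed networks. The same is true on directed time-varying networks whose size or connectivity period is known. When neither is known, a loss is unavoidable. We found its leading term given a bound on the size, and characterized its possible growth rates when there is no bound. Open questions include the sharp order for pure differential privacy with unknown size, messages of constant size in that setting, and the effect of finite precision.

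## Appendix A. Proof of Proposition 1

By regularity of Borel measures, $X$ is admissible if and only if
$$\mathbb E\varphi(X)\le e^\epsilon\,\mathbb E\varphi(X+\tau)+\delta$$
for every required triple, every $|\tau|\le\mu$ and every continuous $\varphi$ with values in $[0,1]$. This condition survives weak limits and translations. Gaussian or Laplace noise shows that $v^*<\infty$. A minimizing sequence is tight, so a weak limit attains $v^*$. Its mean is zero, since centering would otherwise improve it.

For admissible $X$ we have $\mathbb P(|X|<\mu/2)\le e^\epsilon\mathbb P(|X|\ge\mu/2)+\delta$. Hence $v^*\ge\mu^2(1-\delta)/(4(1+e^\epsilon))>0$.

For $\sigma$-privacy we use the following result of [24]. If two laws $\mathbb P,\mathbb P'$ satisfy the $(\epsilon,\kappa_\epsilon(s))$ inequalities in both directions for all $\epsilon\ge0$, then $\mathbb P(\mathcal A)\le\Phi(\Phi^{-1}(\mathbb P'(\mathcal A))+s)$ for all $\mathcal A$. Let $F$ be the distribution function of an admissible $X$. Applying this to half-lines shows that $\Phi^{-1}\circ F$ is finite and $1/\sigma$-Lipschitz. Since $\Phi^{-1}(F(X))$ is standard normal, $1\le\operatorname{Var}(X)/\sigma^2$. Gaussian noise gives equality, so $v^*=\sigma^2$.

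The last claim follows from a lemma that we also need in Appendix D. It is a version of the reductions in [19, 20].

**Lemma 3.** Let $\mathbf A$ be a matrix with $n$ columns, and let $f_r$ be a number for each row $r$. Suppose that for every finite $\mathcal D\subset\mathbb R^n$ and $\varsigma>0$ some private mechanism $\mathscr M$ satisfies
$$\mathbb E(\mathscr M(\mathbf d)-\mathbf{Ad})_r^2\le f_r+\varsigma\quad\text{for all $r$ and all }\mathbf d\in\mathcal D.$$
Then there are vectors $Z_r,\psi_i$ in a Hilbert space with
$$\|Z_r\|^2\le f_r,\qquad\|\psi_i\|^2\le1/v^*,\qquad\langle Z_r,\psi_i\rangle=\mathbf A_{ri}.$$

*Proof.* Let $\mathscr M_k$ correspond to $\mathcal D_k=\{j2^{-k}:j\in\mathbb Z,\ |j|\le4^k\}^n$ and $\varsigma=1/k$. Draw $\mathbf D_k$ uniformly from $\mathcal D_k$, and set $\mathbf Z^k=\mathscr M_k(\mathbf D_k)-\mathbf{AD}_k$.

For a dyadic rational $|\tau|\le\mu$, the total variation distance between $\mathbf D_k$ and $\mathbf D_k+\tau\mathbf e_i$ tends to zero. Privacy therefore gives, for continuous $\varphi$ with values in $[0,1]$,
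$$\mathbb E\varphi(\mathbf Z^k)\le e^\epsilon\,\mathbb E\varphi(\mathbf Z^k+\tau\mathbf{Ae}_i)+\delta+o(1).$$
By tightness, a subsequence converges weakly to some $\mathbf Z$ with $\mathbb EZ_r^2\le f_r$. The limit satisfies this inequality without the $o(1)$ term, and by continuity it does so for all $|\tau|\le\mu$.

Hence $\mathbf a^\top\mathbf Z$ is admissible whenever $\mathbf a^\top\mathbf{Ae}_i=1$. By scaling, $\mathbb E(\mathbf a^\top\mathbf Z)^2\ge v^*(\mathbf a^\top\mathbf{Ae}_i)^2$ for all $\mathbf a$. The linear functional $\mathbf a^\top\mathbf Z\mapsto\mathbf a^\top\mathbf{Ae}_i$ is thus well defined on the span of the $Z_r$ in $L^2$, with norm at most $1/\sqrt{v^*}$. Let $\psi_i$ be its Riesz representative. ∎

If $\mathcal E(n)$ is finite, apply Lemma 3 with $\mathbf A=\mathbf 1^\top$ and the mechanisms $nx_i(t)$ for large $t$. The Cauchy–Schwarz inequality gives $1\le\mathcal E(n)/v^*$. ∎

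## Appendix B. Proofs of Theorems 1–3

*Theorem 1.* The view is a function of the initial states and of the coalition's data, noises and masks. By Lemma 1, it can be generated from $\sum_{i\notin\mathrm C}(d_i+\gamma_i)$ and the coalition's data, using independent randomness. That sum is a private release, and post-processing preserves privacy.

*Theorem 2.* Write $nz_i(t)=\sum_jz_j(0)+(e_1,e_2)$, where $\sum_jz_j(0)\equiv\iota(Y)$. The $i$-th row of $\mathbf W^t-\mathbf 1\mathbf 1^\top/n$ sums to zero and has norm at most $\beta^t$. Each coordinate of each $z_j(0)$ is within $1/2$ of $1/2$. Therefore
$$|e_1|,|e_2|\le\tfrac12n^{3/2}\beta^t\le\frac1{8Q_t}.$$
If $|Y|\le Q_t/2-1$, Lemma 2 gives $nx_i(t)=Y+e_1$. Otherwise $|nx_i(t)|\le Q_t/2<|Y|+1$. This proves (3). Since $Q_t\to\infty$ and $\mathbb EY^2<\infty$, both forms of convergence follow.

*Theorem 3.* The total noise $\sum_i\gamma_i$ is Gaussian of variance $\sigma^2$ in (i), Laplace of scale $\mu/\epsilon$ in (ii), and the optimal noise in (iii). Each is admissible, so Theorem 1 gives privacy. Theorem 2 gives $\mathcal E(n)=\mathbb E(\sum_i\gamma_i)^2$, and Proposition 1 gives optimality in (iii). ∎

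## Appendix C. Proofs of Theorems 4 and 5 and Proposition 2

**The clusters.** The clusters and the times of all announcements depend only on the identifiers and the graph sequence.

By induction, the maximal clusters always partition $\mathrm V$. To see this, consider a request $(S',j)$ processed by the coordinator of $S\ni j$. Had $S'$ been absorbed before, it would lie in the maximal cluster containing $j$, which is $S$. So $S'\not\subseteq S$ implies that $S'$ is still maximal. The same induction shows that each coordinator is the least member of its cluster, since $\min S'>j\ge\min S$.

Under Assumption 2, every coordinator except $\min\mathrm V$ retires. Suppose some retired coordinator's cluster is never absorbed, and take the least such coordinator $i$, with request $(S',j)$. The final maximal cluster containing $j<i$ has a smaller coordinator, which must be the active one. That coordinator eventually receives the request and absorbs $S'$, a contradiction. Hence $\mathrm V$ becomes a cluster in finite time.

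**Lemma 4.** For integers $a\ge0$, $w\ge1$ and $m\ge a+w$, there is $\mathbf r\in\mathbb R^m$ such that
$$\sum_{j=1}^pc_{p-j}r_j=\begin{cases}0,&p\le a,\\1,&a+w\le p\le m,\end{cases}\qquad\|\mathbf r\|^2\le\frac{8+\ln(m/w)}\pi .$$

*Proof.* The sequence $c_k$ is decreasing and has generating function $(1-x)^{-1/2}$. It satisfies
$$\sum_{j=0}^kc_jc_{k-j}=1,\qquad\sum_{k<w}c_k=2wc_w,\qquad c_k^2\le\frac1{\pi k}\quad(k\ge1).$$
Put $c_k=0$ for $k<0$, and let $r_j=\frac1w\sum_{l=a+1}^{a+w}c_{j-l}$. By the first identity, $\sum_{j\le p}c_{p-j}r_j$ is the fraction of $l\in\{a+1,\dots,a+w\}$ with $l\le p$. This gives the required values.

For the norm, note that $r_j=0$ when $j\le a$. The next $2w$ entries are each at most $2c_w$, so they contribute at most $8/\pi$. For $j=a+w+l$ with $l>w$ we have $r_j\le c_l$. These entries contribute at most $\sum_{l=w+1}^m1/(\pi l)\le\ln(m/w)/\pi$. ∎

**Proof of Theorem 4.** Fix $\mathrm C$ and $i\notin\mathrm C$. The masks of different clusters are independent. By Lemma 1, the view is therefore a post-processing of the coalition's data and noise variables and of the sums
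$$Y_S=\sum_{l\in S\setminus\mathrm C}(d_l+\gamma_l^S).$$

Call a base *relevant* if it is the base of a cluster containing $i$. A relevant base $B$ has at least $k_B$ members outside $\mathrm C$. This is clear if $|B|>q$. If $|B|\le q\le K$, then (6) forces $p=0$, so $i\in B$ and $k_B=1$.

In each relevant base choose $k_B$ such members, and let $\bar\eta_{B,j}$ be the sum of their variables $\eta_{l,B,j}$. Condition on all other noise variables. The $\bar\eta_{B,j}$ are independent standard Gaussians, and the $Y_S$ are affine functions of them. It suffices to reproduce the effect of adding $\tau$ to $d_i$ by a deterministic shift of $\bar\eta$ of norm at most $|\tau|/\sigma$.

The clusters containing $i$ form a chain $\{i\}=S_0\subset S_1\subset\cdots$. The clusters with a given base also form a chain, and only they use that base's variables. We treat each relevant base separately.

*Case 1: $i\in B$.* Every cluster with base $B$ contains $i$, so we shift $\bar\eta_{B,0}$ by $\tau/a_B$. Let $k$ be the stage of $B$, and put $I_B=[k\ln2/K,\,(k+1)\ln2/K)$. This interval lies below $1+\ln|B|$, so $\rho\ge\rho_B$ on it. By (4),
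$$\frac{\tau^2}{a_B^2}\le\frac{\vartheta\tau^2}{\sigma^2}\int_{I_B}\rho .$$
A merged cluster that is its own base has a higher stage than both its parts. Thus the bases in the chain of $i$ have distinct stages, and their intervals $I_B$ are disjoint. These squared shifts total at most $\vartheta\tau^2/\sigma^2$.

*Case 2: $i\notin B$.* Let $S_k$ be the first cluster with base $B$ that contains $i$. Its smaller part is $S_{k-1}$. Put $w=|S_{k-1}|$ and $n'=|S_k|$, and let $a$ be the position of the larger part.

Among the clusters with base $B$, those without $i$ have position at most $a$. Those with $i$ have position between $a+w$ and $m=\lfloor|B|/K\rfloor$. We therefore shift $(\bar\eta_{B,j})_{j=1}^m$ by $\tau\mathbf r/s_B$, with $\mathbf r$ from Lemma 4.

By (6), $n'\ge|B|+w\ge(K+1)w$. Also $m\le n'/K$. Hence
$$8+\ln(m/w)\le8-\ln K+\ln(n'/w)\le\lambda\ln(n'/w).$$
Since $n'<2|B|$, we have $\rho\ge\rho_B$ on $[\ln w,\ln n']$. So (4) gives
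$$\frac{\tau^2\|\mathbf r\|^2}{s_B^2}\le\frac{(1-\vartheta)\tau^2}{\sigma^2}\int_{\ln|S_{k-1}|}^{\ln|S_k|}\rho .$$
Different bases correspond to different $k$. These squared shifts thus total at most $(1-\vartheta)\tau^2/\sigma^2$.

Adding the two cases bounds the squared norm of the shift by $\tau^2/\sigma^2$. ∎

**Proof of Theorem 5.** From a deterministic time on, every agent holds all outputs $z_j^{\mathrm V}$. Their sum is congruent to $\iota(Y)$, where $Y=\sum_j(d_j+\gamma_j^{\mathrm V})$. Lemma 2 with $e_1=e_2=0$ gives (3) without its first term, which proves the convergence claims.

Let $B$ and $p$ be the base and position of $\mathrm V$. Then
$$\operatorname{Var}Y=\frac{|B|}{k_B}\Big(a_B^2+s_B^2\sum_{k<p}c_k^2\Big).$$
We have $\sum_{k<p}c_k^2\le1+(1+\ln n)/\pi\le(\ln n+5)/\pi$ and $\rho_B\ge\rho(1+\ln n)$. Moreover $|B|-k_B\le q$, $k_B\ge|B|/(q+1)$ and $|B|>n/2$, so $|B|/k_B\le1+2q(q+1)/n$. Substituting (4) gives (7). ∎

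**Proof of Proposition 2.** A dyadic interval is a set $\{j2^k+1,\dots,(j+1)2^k\}$. Let $\mathcal I(p)$ be the partition of $\{1,\dots,p\}$ into maximal dyadic intervals, as in the tree mechanism [13, 14]. For $i\in B$, replace (5) by
$$\gamma_i^S=\ell_B\Big(\eta_{i,B,0}+\sum_{I\in\mathcal I(p)}\eta_{i,B,I}\Big),\qquad\ell_B=\frac{(K+4)\mu}{\epsilon\rho_B\ln2}.$$
Each $\eta$ is now the difference of two independent gamma variables of shape $1/k_B$ and scale $1$. The sums $\bar\eta$ are then independent standard Laplace variables. It suffices to find a shift of $\ell_1$-norm at most $\epsilon$ when $|\tau|\le\mu$.

In Case 1, shift $\bar\eta_{B,0}$ by $\tau/\ell_B$. This costs at most $\frac{K\epsilon}{K+4}\int_{I_B}\rho$.

In Case 2, the set $\{a+1,\dots,a+w\}$ contains a dyadic interval $J$ of length at least $w/4$. Shift by $\tau/\ell_B$ the variable of every dyadic $I$ with $J\subseteq I\subseteq\{1,\dots,m\}$. The partition $\mathcal I(p)$ contains no such $I$ if $p\le a$, and exactly one if $p\ge a+w$. At most $3+\log_2(m/w)\le4\log_2(n'/w)$ variables are shifted, which costs at most $\frac{4\epsilon}{K+4}\int_{\ln w}^{\ln n'}\rho$.

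Summing as before gives a total of at most $\epsilon$. Finally, $\operatorname{Var}Y\le2(q+1)\ell_B^2(2+\log_2n)$, and convergence follows as in Theorem 5. ∎

## Appendix D. Proof of Theorem 6

Take $n_L$ agents and arrange them in nested blocks. The blocks of level $0$ are singletons. A block $U$ of level $l$ is the union of $m=n_l/n_{l-1}$ blocks $U_1,\dots,U_m$ of level $l-1$. Let $\mathcal F$ consist of the singletons and all sets $S_p=U_1\cup\dots\cup U_p$ arising in this way. The family $\mathcal F$ is produced by a sequence of pairwise mergers.

*Step 1: the algorithm must release every sum in $\mathcal F$.* Fix a finite $\mathcal D\subset\mathbb R^{n_L}$ and $\varsigma>0$. We build a graph sequence in phases. The first phase has no links. Each later phase performs the next merger and uses the disjoint union of complete graphs on the current sets. The last phase continues forever.

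Let $S$ be a set created in the current phase. No member of $S$ has ever been linked to an agent outside $S$. The members of $S$ thus behave as in a network consisting of $S$ alone, with the same history and a complete graph from now on. That network satisfies Assumption 2. Fix $i_S\in S$. Since $\mathcal D$ is finite, the phase can be made long enough to contain a deterministic time $t_S$ with
$$\mathbb E\Big(|S|\,x_{i_S}(t_S)-\sum_{j\in S}d_j\Big)^2\le f(|S|)+\varsigma\qquad\text{for all }\mathbf d\in\mathcal D .$$

The full graph sequence also satisfies Assumption 2, and it does not depend on the actual data. Hence $\mathbf d\mapsto(|S|\,x_{i_S}(t_S))_{S\in\mathcal F}$ is a private mechanism. Lemma 3 yields vectors with
$$\|Z_S\|^2\le f(|S|),\qquad\|\psi_i\|^2\le1/v^*,\qquad\langle Z_S,\psi_i\rangle=\mathbf 1\{i\in S\}.$$

*Step 2: the cost of one block.* Let $\bar\psi_U$ be the mean of $\psi_i$ over $i\in U$. For a block $U$ of level $l$, put $u_k=\bar\psi_{U_k}-\bar\psi_U$. Consider the $(m-1)\times m$ matrix
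$$\mathbf C_{pk}=\langle Z_{S_p},u_k\rangle=\mathbf 1\{k\le p\}-p/m .$$
The matrix $\mathbf{CC}^\top$ has entries $\min\{p,p'\}-pp'/m$. It is the inverse of the tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. The singular values of $\mathbf C$ are therefore
$$\frac1{2\sin(\pi j/(2m))}\ge\frac m{\pi j},\qquad1\le j<m,$$
and their sum is at least $m\ln m/\pi$.

The nuclear norm of a product is at most the product of the Frobenius norms. So the same sum is at most $(\sum_p\|Z_{S_p}\|^2)^{1/2}(\sum_k\|u_k\|^2)^{1/2}$. Using $\|Z_{S_p}\|^2\le f(n_l)$, we obtain
$$\frac1m\sum_k\|\bar\psi_{U_k}\|^2-\|\bar\psi_U\|^2=\frac1m\sum_k\|u_k\|^2\ge\frac{\ln^2m}{\pi^2f(n_l)}.$$

*Step 3: summing the levels.* Let $M_l$ be the average of $\|\bar\psi_U\|^2$ over the blocks of level $l$. Step 2 gives
$$M_{l-1}-M_l\ge\frac{\ln^2(n_l/n_{l-1})}{\pi^2f(n_l)}.$$
Since $M_0\le1/v^*$ and $M_L\ge0$, summing over $l$ proves (8). ∎

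## Appendix E. Proof of Theorem 7

*(i)* The agents announce their identifiers and keys. If $n$ is known, each waits until it has $n$ identifiers. If a bound $T$ is known, we use the counting argument of [25]. After $kT$ rounds an agent has heard from at least $\min\{n,k+1\}$ agents, itself included. Indeed, tracing messages backwards in time, each window of $T$ rounds enlarges any proper set of sources. An agent with at most $k$ identifiers after $kT$ rounds therefore knows $\mathrm V$.

The agents then run Steps 4 and 5 of Algorithm 3 for the single cluster $\mathrm V$, with estimates equal to zero until the outputs arrive. The least agent draws the optimal noise and the others add none. Lemma 1 gives privacy, the convergence argument of Theorem 5 gives $\mathcal E(n)=v^*$, and Proposition 1 gives optimality.

*(ii)* For the lower bound, apply Theorem 6 with $L=1$, $n_1=N$, $v^*=\sigma^2$ and the constant function $f=\max_{n\le N}\mathcal E(n)$.

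For the upper bound, put $\Lambda=1+\ln N$. Take $\rho=1/\Lambda$ on $[0,\Lambda]$, $\vartheta=\Lambda^{-1/2}$ and $K=\max\{q,\lceil e^8\rceil\}$, so that $\lambda=1$. Then (7) gives, uniformly in $n\le N$,
$$\frac{\mathcal E(n)}{\sigma^2}\le\Big(1+\frac{2q(q+1)}n\Big)\Lambda\Big(\frac{\ln n}{\pi^2}+\mathcal O(\sqrt\Lambda)\Big)\le\frac{\ln^2N}{\pi^2}+\mathcal O(\Lambda^{3/2}).$$

*(iii)* Suppose $\mathcal E(n)\le Cf(n)$ for all $n$. Apply (8) with $n_l=2^{2^l}$ for $l\ge1$, and let $L\to\infty$. This gives $\sum_l4^l/f(n_l)<\infty$. By monotonicity of $f$,
$$\sum_{n_l\le n<n_{l+1}}\frac{\ln n}{nf(n)}\le\frac{\ln^2n_{l+1}}{f(n_l)}\le\frac{4^{l+1}}{f(n_l)},$$
so (9) holds.

Conversely, assume (9), and put $F(u)=f(\lceil e^{u-1}\rceil)$ for $u\ge0$. Then $F$ is nondecreasing and equals $f(n)$ on $(1+\ln(n-1),\,1+\ln n]$ for $n\ge2$. Hence (9) implies $J:=\int_0^\infty u\,du/F(u)<\infty$. Define
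$$\rho(u)=\frac1{2J}\int_{u/2}^\infty\frac{dv}{F(v)}.$$
This function is positive and nonincreasing, and it integrates to $1$ by Fubini's theorem. Restricting the integral to $[u/2,u]$ gives $\rho(u)\ge u/(4JF(u))$. Therefore
$$\frac1{\rho(1+\ln n)}\le\frac{4Jf(n)}{1+\ln n},$$
and (7), with $K=\max\{1,q\}$ and $\vartheta=1/2$, yields $\mathcal E(n)=\mathcal O(f(n))$. Theorem 4 gives $\sigma$-privacy. For a single triple, take $\sigma=\mu/\kappa_\epsilon^{-1}(\delta)$. ∎
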